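\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mubr}{\mu_{\mathrm{BR}}}
\newcommand{\thetabr}{\theta_{\mathrm{BR}}}
\newcommand{\thetaSE}{\theta_{\mathrm{SE}}}
\newcommand{\muSE}{\mu_{\mathrm{SE}}}
\newcommand{\SRdm}{\mathrm{SR}_L}
\newcommand{\SRag}{\mathrm{SR}_R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}
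\newcommand{\err}{\mathrm{err}}

\title{How Long Does It Take to Lead in Strategic Classification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zrnic, Mazumdar, Sastry and Jordan showed that a decision-maker who updates a model slowly enough can drive strategic agents to the Stackelberg equilibrium in which the decision-maker leads. Their theorem requires the agents' regret to vanish afresh after every update. We prove convergence when the agents only have sublinear external regret, and we determine how fast convergence can be. Suppose that over $N$ rounds the agents have regret at most $\rho$ against action sequences with $S$ constant pieces, and let $\Lambda=\log(N/\rho)$. Under a standard growth condition, the decision-maker's minimax average regret in dimension $d$ is $\exp(-\Theta(\min\{\Lambda,\sqrt{S\Lambda}/d\}))$, up to a factor $\log(2d)$ in the exponent and a prefactor polynomial in $d$. In fixed dimension, the optimal regret against ordinary no-regret agents is therefore $N\exp(-\Theta(\sqrt{\log N}))$, and polynomial rates are possible exactly when $S$ is at least of order $\log N$. For $S$ of order $\log^2 N$ we attain regret $\sqrt{N\rho}$ up to logarithmic factors, which is optimal.
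\end{abstract}

\section{Introduction}

People who are evaluated by a predictive model adapt to it. Strategic classification \cite{hardt} describes this as a Stackelberg game, in which a decision-maker commits to a model and agents play their best response. Real agents have to learn that response, and learning takes time.

Zrnic, Mazumdar, Sastry and Jordan \cite{zrnic} showed that, once both sides learn, the slower side takes the role of the leader. Their main quantitative result concerns a \emph{proactive} decision-maker, who keeps each of $T$ models in place for an epoch of $\tau$ agent updates. If the agents' average regret within each epoch vanishes, then in the limit $\tau\to\infty$ the decision-maker's regret relative to the Stackelberg equilibrium is $O(\sqrt d\,T^{3/4})$.

This hypothesis asks the agents to forget. Consider loan applicants who choose whatever has worked best over all past lending decisions. They are no-regret learners in the usual sense. Yet after the bank changes its rule, they need a period comparable to the whole past before their behavior catches up. Lengthening all epochs does not help, because the past becomes longer too. Such agents are not covered by the theorem of \cite{zrnic} for any value of $\tau$.

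Can the decision-maker lead such agents, and how many rounds does it take? We show that the decision-maker can lead them, and that the time required is governed by how well the agents track a changing model.

\subsection{Our contribution}

Our first result replaces the within-epoch hypothesis by ordinary external regret. It also replaces the two limits, in $\tau$ and in $T$, by convergence along a single run.

\begin{theorem}[Informal]
Suppose that the decision-maker's Stackelberg risk is convex and that the agents have a known sublinear bound on their external regret. Then a proactive decision-maker can make the deployed models converge almost surely to the decision-maker's equilibrium.
\end{theorem}

Our main result concerns rates. We count every agent update as a round. We measure the agents' adaptivity by the number $S$ of constant pieces in the action sequences with which they compete. External regret is the case $S=1$. The hypothesis of \cite{zrnic} corresponds to taking $S$ equal to the number of epochs.

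\begin{theorem}[Informal]
\label{thm:informal}
Suppose, in addition, that the agents' loss grows quadratically around their best response and that the decision-maker's loss is Lipschitz. Let the agents have regret at most $\rho$ against sequences with $S$ pieces, and let $\Lambda=\log(N/\rho)$. The best average regret $\cE$ that the decision-maker can guarantee over $N$ rounds satisfies
\[
(2d)^{-C}\exp\Big(-C\min\Big\{\Lambda,\ \log(2d)\frac{\sqrt{S\Lambda}}{d}\Big\}\Big)
\ \le\ \cE\ \le\
Cd\,\exp\Big(-c\min\Big\{\Lambda,\ \frac{\sqrt{S\Lambda}}{d}\Big\}\Big)
\]
for universal constants $c,C>0$. If $S\ge Cd^2\log^2(2dN)$, then $\cE$ equals $\sqrt{\rho/N}$ up to a factor polynomial in $d$ and $\log N$.
\end{theorem}

For example, fix $d$ and let $\rho=N^\alpha$ with $0\le\alpha<1$. For $S=1$ the optimal total regret is $N\exp(-\Theta(\sqrt{\log N}))$. It is sublinear, but it exceeds $N^{1-\gamma}$ for every $\gamma>0$, even if the agents' regret is bounded by a constant. A polynomial rate is possible if and only if $S=\Omega(\log N)$.

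The reason is that exploration gives the agents slack. While the model moves, the agents can do better than any fixed action, and so accumulate negative regret. They can later spend it on responding poorly. We show that this lets them reveal only about $S\Lambda/\log(1/\epsilon)$ values of an $\epsilon$-Lipschitz Stackelberg risk, however the decision-maker behaves.

\subsection{Related work}

Derivative-free methods were applied to strategic classification with best-responding agents by Dong et al.\ \cite{dong}, and to learning agents in \cite{zrnic}. Later work considers populations that approach their response geometrically \cite{ray}, followers that converge after each move of the leader \cite{maheshwari}, and agents who discount the future \cite{haghtalab}. In each case the agents' behavior is tied to the current model more tightly than external regret requires.

The closest work to ours concerns finite games. Brown, Schneider and Vodrahalli \cite{brown} simulate $Q$ best-response queries in $\mathrm{poly}(1/\epsilon)^Q$ rounds against a no-regret learner, and in polynomially many rounds against a learner with no adaptive regret. They also give games in which learning against mean-based agents takes time exponential in the number of actions. Our geometrically growing epochs are their idea. For $S=1$, our finite-horizon upper bound is their reduction transferred to continuous games and combined with a suitable optimizer. What is new is the lower bound showing that this cost is necessary, the rates for all $S$, and convergence along a single run. Also in finite games, Ananthakrishnan, Dagan and Yang \cite{ady} study local equilibria against mean-based agents. Zhang, Ma and Mazumdar \cite{zmm} show that no single strategy steers all no-regret learners, and identify a term of order $\sqrt{N\rho}$ in the cost of steering. Regret against switching sequences goes back to Herbster and Warmuth \cite{herbster}.

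Convex functions can be minimized with $\tilde O(d^2)$ evaluations \cite{protasov,lsv}, and with polynomially many evaluations whose errors are proportional to the target accuracy \cite{belloni}. We need both properties together. Our optimizer uses finite differences at a random point, as in Lee, Sidford and Vempala \cite{lsv}, and adds a test of their relative accuracy. Abandoning poor points early to control regret is familiar from convex bandits \cite{agarwal}.

Nearly quadratic lower bounds for exact evaluations were proved by Kerger \cite{kerger} for deterministic methods and by Zhang et al.\ \cite{zhang} for randomized ones. We use the latter for the dependence on $d$, and amplify it by nesting hard instances in the manner of Nemirovski and Yudin \cite{ny}. The agents in our lower bound run an online clustering rule in the spirit of \cite{liberty,lattanzi}. For one cluster, a similar trade-off between cost and number of centers appears in \cite{moshkovitz}.

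\subsection{Organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:dynamics} states the convergence guarantees and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:discussion} lists what remains open. All proofs are in the Appendix.

\section{Model}
\label{sec:model}

We first describe the game and then our assumption on the agents. Norms are Euclidean and $\cB$ is the unit ball of $\R^d$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Basic concepts and notation}

The decision-maker chooses a model $\theta$ in a compact convex set $\Theta\subset\R^d$ with nonempty interior. The agents choose an aggregate action $\mu$ in a compact convex set $\cM\subset\R^m$. Their respective losses $L(\mu,\theta)$ and $R(\mu,\theta)$ are continuous and scaled to lie in $[0,1]$. The best responses are $\mubr(\theta)$ and $\thetabr(\mu)$. The Stackelberg risks are
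\[
\SRdm(\theta)=L(\mubr(\theta),\theta),\qquad \SRag(\mu)=R(\mu,\thetabr(\mu)),
\]
with minimizers $\thetaSE$ and $\muSE$. As in \cite{zrnic}, best responses and equilibria are unique, and $\SRdm$ is convex whenever the decision-maker is to lead. Best responses and Stackelberg risks are then continuous. We write
\[
G(\theta)=\SRdm(\theta)-\SRdm(\thetaSE),\qquad \Delta(\mu,\theta)=R(\mu,\theta)-R(\mubr(\theta),\theta).
\]

In round $t$ the decision-maker deploys $\theta_t$. The agents, who may observe it, choose $\mu_t$, and the decision-maker observes $L(\mu_t,\theta_t)$. The decision-maker knows neither loss function and may randomize. An \emph{epoch} is a block of consecutive rounds in which the model is held fixed. We abbreviate $\Delta_t=\Delta(\mu_t,\theta_t)$. The decision-maker's regret is $\sum_{t\le N}\E G(\theta_t)$.

A \emph{modulus} of the game is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(u)\to0$ as $u\to0$ and
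\begin{equation}
\label{eq:modulus}
|L(\mu,\theta)-\SRdm(\theta)|\le\omega(\Delta(\mu,\theta))\quad\text{for all }\mu,\theta.
\end{equation}
Every game has one. Indeed, the maximum of the left side over $\{\Delta\le u\}$ is bounded and tends to zero with $u$ by compactness, so its least concave majorant is a modulus.

We call the game \emph{regular} if $\omega(u)=\sqrt u$ is a modulus. Suppose that $L$ is Lipschitz in $\mu$ and that $\Delta(\mu,\theta)\ge\frac\gamma2\|\mu-\mubr(\theta)\|^2$, which is the growth given by strong convexity or by the Polyak--{\L}ojasiewicz condition. Then the game is regular after $L$ is divided by a constant.

\subsection{Rational agents with long memory}

Assumption (A1) of \cite{zrnic} says that, in every epoch of length $\tau$, the average of $\E\Delta_t$ tends to zero as $\tau\to\infty$. Simple no-regret rules violate it. Let $R(\mu,\theta)=(\mu-\theta)^2$ on $[0,1]^2$ and let $\mu_t$ be the average of the earlier models. This is gradient descent with step size $1/(2t)$, and its external regret after $n$ rounds is $O(\log n)$. If the decision-maker plays $0$ for $\tau$ rounds and then $1$ for $\tau$ rounds, then $\Delta_t\ge1/4$ throughout the second epoch.

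We therefore work with regret accumulated from the first round. For an integer $S\ge1$, let
\[
\Reg_S(n)=\sum_{t=1}^n R(\mu_t,\theta_t)-\min_{\mu'_1,\dots,\mu'_n}\sum_{t=1}^n R(\mu'_t,\theta_t),
\]
where the minimum is over sequences in $\cM$ that change value at most $S-1$ times. For $1\le\rho\le N$, the agents are \emph{$(S,\rho)$-rational} if
\begin{equation}
\label{eq:rational}
\E\,\Reg_S(n)\le\rho\quad\text{for all }n\le N.
\end{equation}
Our upper bounds need \eqref{eq:rational} only against the strategy that the decision-maker actually uses. The agents in our lower bounds satisfy it deterministically, against every sequence of models. The decision-maker is given $\omega$, $S$ and $\rho$. Throughout, $\Lambda=\log(N/\rho)$.

\section{Learning dynamics}
\label{sec:dynamics}

\subsection{Convergence to decision-maker's equilibrium}

The decision-maker runs a derivative-free cutting-plane method on $\SRdm$, described in Lemma~\ref{lem:opt}. Each query of the method is deployed for one epoch, and the average loss in that epoch serves as the answer. For a target accuracy $\epsilon\in(0,1/2]$, the method makes $Q$ queries and magnifies errors in the answers by a factor of order $P$, where
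\begin{equation}
\label{eq:QP}
\ell=\log(1+12d/\epsilon),\qquad Q\le Cd^2\ell,\qquad P\le Cd^5\ell .
\end{equation}
The three theorems below differ mainly in how the epoch lengths are chosen.

\begin{theorem}
\label{thm:convergence}
Suppose that $\E\,\Reg_1(n)\le\rho(n)$ for all $n$, where $0\le\rho(n)=o(n)$. There is a strategy for the decision-maker, depending only on $\Theta$, $\omega$ and $\rho(\cdot)$, such that
\[
\theta_t\to\thetaSE\ \text{ almost surely},\qquad \frac1N\sum_{t=1}^N\E\|\mu_t-\mubr(\thetaSE)\|\to0 .
\]
\end{theorem}

For a fixed horizon, the decision-maker plays $S$ epochs of equal length, then $S$ much longer epochs, and so on, and finally commits to the best model found.

\begin{theorem}
\label{thm:upper}
Suppose that the agents are $(S,\rho)$-rational. Let $\epsilon\in(0,1/2]$, and let $K$ be a positive integer with $P\,\omega(Q/K)\le\epsilon$. There is a strategy such that
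\begin{equation}
\label{eq:general}
\frac1N\sum_{t=1}^N\E G(\theta_t)\le5\epsilon+\frac{2\rho}{N}(1+QK)^{\lceil Q/S\rceil}.
\end{equation}
In a regular game, a suitable choice of $\epsilon$ and $K$ gives
\begin{equation}
\label{eq:upper}
\frac1N\sum_{t=1}^N\E G(\theta_t)\le Cd\,\exp\Big(-c\min\Big\{\Lambda,\frac{\sqrt{S\Lambda}}{d}\Big\}\Big).
\end{equation}
\end{theorem}

The bound \eqref{eq:upper} is a power of $\rho/N$ once $S\ge d^2\Lambda$. For somewhat larger $S$ we obtain the best possible power, by ending an epoch early when its model performs badly.

\begin{theorem}
\label{thm:sqrt}
Suppose that the game is regular, that $N\ge2$, and that the agents are $(S,\rho)$-rational with $S\ge Cd^2\log^2(2dN)$. There is a strategy with at most $Cd^2\log^2(2dN)$ epochs such that
\[
\sum_{t=1}^N\E G(\theta_t)\le Cd^7\log^3(2dN)\sqrt{N\rho}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:sqrt} improves the dependence on the horizon in the setting of \cite{zrnic} itself. Fix $d$, assume quadratic growth, and suppose that the agents' expected regret over the first $\tau$ rounds of any epoch, given the past, is at most $\tau^\alpha$. Against our strategy, \eqref{eq:rational} then holds for every $S$ with $\rho=O(N^\alpha\log^2N)$. The regret is thus $\tilde O(N^{(1+\alpha)/2})$. The bound in \cite[Theorem 3.1]{zrnic} is of order $N(T^{-1/4}+\tau^{-(1-\alpha)/2})$ with $N=T\tau$.\footnote{We compare with that bound as printed. Its proof appears to give an extra factor $d/\delta$ on the term for the agents' error, where $\delta$ is the smoothing radius. This does not affect the limit $\tau\to\infty$.} For $\alpha=1/2$ it gives $N^{7/8}$ at best, while Theorem~\ref{thm:sqrt} gives $\tilde O(N^{3/4})$. Our dependence on $d$ is worse.
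\end{remark}

\subsection{Convergence to strategic agents' equilibrium}

For the opposite order of play, \cite[Theorem 3.6]{zrnic} assumes that the decision-maker reaches a best response within each epoch. A decision-maker who retrains on all the data collected so far does not. Our arguments use nothing that distinguishes the two players, so they cover this case.

\begin{corollary}
Suppose that $\SRag$ is convex, that $\cM$ has nonempty interior, and that the agents move first in each round and observe their loss. Then Theorems~\ref{thm:convergence}--\ref{thm:sqrt} hold with $(\theta,\Theta,L,d)$ and $(\mu,\cM,R,m)$ exchanged. In particular, the agents can ensure $\mu_t\to\muSE$ almost surely against any decision-maker with a known sublinear bound on external regret.
\end{corollary}

This complements \cite[Theorem 3.6]{zrnic} and does not replace it. It asks less of the decision-maker, but it assumes convexity and prescribes the agents' strategy.

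\section{Optimal rate of convergence}
\label{sec:lower}

Let $\cE=\cE(N,d,S,\rho)$ be the infimum, over the decision-maker's strategies, of the supremum of $\frac1N\sum_{t\le N}\E G(\theta_t)$ over regular games with $\Theta=\cB$ and $(S,\rho)$-rational agents. The strategies may update the model at any frequency.

\begin{theorem}
\label{thm:lower}
For all $d,S\ge1$ and $1\le\rho\le N$,
\[
\cE\ge\frac16\sqrt{\frac\rho N}\qquad\text{and}\qquad
\cE\ge(2d)^{-C}\exp\Big(-C\log(2d)\frac{\sqrt{S\Lambda}}{d}\Big).
\]
Both bounds hold even if the decision-maker knows $L$ and observes $\mu_t$. They hold for games in which $R$ is a strongly convex quadratic in $\mu$, and $L$ and $\mubr$ are Lipschitz with universal constants.
\end{theorem}

Theorems~\ref{thm:upper}, \ref{thm:sqrt} and~\ref{thm:lower} together give Theorem~\ref{thm:informal}.

The second bound comes from a reduction. Let $\cF$ be the class of convex $1$-Lipschitz functions $F:\cB\to[-1,1]$. Let $\err_d(q)$ be the minimax value of $\E F(\hat x)-\min F$ over $\cF$, for randomized algorithms that output $\hat x\in\cB$ after $q$ exact evaluations of $F$. The next result says that rational agents can make $N$ rounds of interaction worth only logarithmically many evaluations.

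\begin{proposition}
\label{prop:reduction}
Let $k\ge2$ and $q=7S\big\lceil\frac{\log(2N/\rho)}{2\log k}\big\rceil$. Then $\displaystyle\cE\ge\frac{\err_d(q)}{30\,qk^2}$.
\end{proposition}

It remains to bound what $q$ evaluations can achieve.

\begin{proposition}
\label{prop:evaluations}
For all $d,q\ge1$, we have $\err_d(q)\ge(2d)^{-C}\exp\big(-Cq\log^2(2d)/d^2\big)$.
\end{proposition}

The dependence on $d$ in Proposition~\ref{prop:evaluations} uses the main theorem of \cite{zhang}. Our conclusions for fixed $d$ do not need it.

\section{Discussion}
\label{sec:discussion}

A slow decision-maker can lead even when the agents never forget. The price depends on the agents' memory. In fixed dimension, reaching average regret $\epsilon$ against ordinary no-regret agents takes $\exp(\Theta(\log^2(1/\epsilon)))$ rounds. Polynomially many rounds suffice when the agents can track logarithmically many changes.

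Several questions remain. Our exponents differ by a factor $\log(2d)$, and we have not optimized the power of $d$ in Theorem~\ref{thm:sqrt}. As in \cite{zrnic}, the decision-maker observes population losses, and we have not addressed computation. Finally, the lower bound is a worst-case statement about agents who see the current model. Particular learning rules, or parametric families of games, may allow faster rates.

\appendix

\section{Proofs}

We begin with two lemmas used in all the upper bounds.

\begin{lemma}
\label{lem:opt}
Let $f:\Theta\to[0,1]$ be convex with minimum $f^*=f(x^*)$, and write $G=f-f^*$. Let $\epsilon\in(0,1/2]$. There are $Q,P$ depending only on $d,\epsilon$ and satisfying \eqref{eq:QP}, and a randomized method that makes $Q$ queries in $\Theta$ and returns the query $\hat x$ with the smallest answer $\hat U$, with the following property. The answers $\hat f(x)$ may depend arbitrarily on the past. Outside an event of probability at most $\epsilon$, for every $\nu\ge\epsilon$ such that
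\begin{equation}
\label{eq:noise}
|\hat f(x)-f(x)|\le\frac{G(x)+\nu}{P}\quad\text{at every query }x,
\end{equation}
we have $G(\hat x)\le2\nu$ and $|\hat U-f^*|\le2\nu$. In particular, if $\xi$ is the largest error of an answer, then
\begin{equation}
\label{eq:expected}
\E G(\hat x)\le3\epsilon+2P\,\E\xi .
\end{equation}
\end{lemma}

\begin{proof}
We use two facts about a convex body $\cK$ whose uniform distribution has mean zero and identity covariance. First, $\cB\subseteq\cK\subseteq(d+1)\cB$ \cite{kls}. Second, for a unit vector $u$ and $s\ge0$, the halfspace $\{\langle u,x\rangle\ge s\}$ contains at least a fraction $1/e-s$ of the volume of $\cK$ \cite{bv}. Set
\[
A=\lceil16d\ell\rceil,\quad r=\frac1{20\sqrt d},\quad\delta=\frac1{120d},\quad h=\frac{r\delta}{8d\ell},\quad Q=(2d+1)A,\quad P=\frac{260\,d^{3/2}}{h\delta}.
\]

\emph{The method.} Start with $\cK=\Theta$ and repeat the following step $A$ times. Choose affine coordinates in which $\cK$ has mean zero and identity covariance. Draw a base point $y$ uniformly from $[-r,r]^d$, so that $\|y\|\le1/20$. Query $y$ and $y\pm he_i$ for $i\le d$, and form the vectors
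\[
\hat D_i^+=\frac{\hat f(y+he_i)-\hat f(y)}h,\qquad \hat D_i^-=\frac{\hat f(y)-\hat f(y-he_i)}h .
\]
If $\hat D^+\ne0$ and $\|\hat D^+-\hat D^-\|\le\delta\|\hat D^+\|$, \emph{cut}: intersect $\cK$ with $\{x:\langle\hat D^+,x\rangle\le\|\hat D^+\|/10\}$. A cut multiplies the volume of $\cK$ by at most $1-1/e+1/10<3/4$.

Let $D^\pm$ be the same vectors formed from $f$. Put $M=\max\{\|D^+\|,\|D^-\|\}$ and $a=\epsilon/(6d)$. Call the step \emph{good} if $\|D^+-D^-\|\le\frac\delta4(M+a)$.

\emph{Many steps are good.} Condition on the past and on all coordinates of $y$ except $y_i$. Then $D_i^+=\chi(y_i)$ and $D_i^-=\chi(y_i-h)$, where $\chi$ is the forward difference quotient of $f$ along the $i$th coordinate line through $y$. On this line $f$ is convex with values in $[0,1]$ on $[-0.9,0.9]$, and $r+h\le0.1$. Hence $\chi$ is nondecreasing and $|\chi|\le2$ on $[-r-h,r]$. Let $\psi(s)=\int_0^s\frac{dw}{a+|w|}$, so that $\psi(2)=\ell$. Then
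\[
\E[\psi(D_i^+)-\psi(D_i^-)]=\frac1{2r}\Big(\int_{r-h}^r\psi\circ\chi-\int_{-r-h}^{-r}\psi\circ\chi\Big)\le\frac{h\ell}r=\frac\delta{8d}.
\]
By Markov's inequality, $Z=\sum_i(\psi(D_i^+)-\psi(D_i^-))$ is at most $\delta/4$ with probability at least $1/2$, given the past. Since $\psi'\ge1/(M+a)$ on $[-M,M]$, we have $\|D^+-D^-\|\le(M+a)Z$. So each step is good with conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, at least $A/4$ steps are good, except with probability $e^{-A/8}\le\epsilon$. We work on this event from now on.

\emph{Some base point has $G(y)\le\nu$.} Assume \eqref{eq:noise}, and suppose that $G(y)>\nu$ at every step. Let $X=(1-\epsilon)x^*+\epsilon\Theta$. This set contains $x^*$, and $G\le\epsilon$ on it. We show by induction that $X\subseteq\cK$ throughout and that every good step cuts.

Let $g$ be a subgradient of $f$ at $y$. Since $D_i^-\le g_i\le D_i^+$, we have $\|g\|\le2M$ and $\|g-D^+\|\le\|D^+-D^-\|$. Every $x\in\cK$ has $\|x-y\|\le3d$, so
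\[
\epsilon\le\nu<G(y)\le\langle g,y-x^*\rangle\le6dM .
\]
Each query $x$ of this step has $G(x)\le G(y)+hM\le7dM$, so its error is at most $13dM/P$. Therefore $\|\hat D^\pm-D^\pm\|\le26d^{3/2}M/(hP)=\delta M/10$.

If the step is good, then $a<M$ gives $\|D^+-D^-\|\le\delta M/2$. Thus $\|\hat D^+-\hat D^-\|\le0.7\,\delta M$ and $\|\hat D^+\|\ge0.9M>0$, and the step cuts.

If the step cuts, then $M\le(1+\delta)\|\hat D^+\|+\delta M/10$, so $M\le2\|\hat D^+\|$. Hence $\|\hat D^+-g\|\le\delta\|\hat D^+\|+3\delta M/10\le2\delta\|\hat D^+\|$. For $x\in X$ we have $\langle g,x-y\rangle\le f(x)-f(y)<0$, and so
\[
\langle\hat D^+,x\rangle\le\langle\hat D^+,y\rangle+\langle\hat D^+-g,x-y\rangle\le\Big(\frac1{20}+6d\delta\Big)\|\hat D^+\|=\frac{\|\hat D^+\|}{10}.
\]
The cut therefore keeps $X$, which completes the induction.

The volume of $X$ is $\epsilon^d$ times that of $\Theta$. So there are at most $d\log(1/\epsilon)/\log(4/3)<A/4$ cuts. This contradicts the number of good steps.

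\emph{The output.} A base point with $G(y)\le\nu$ gives $\hat U-f^*\le\nu+2\nu/P$. On the other hand, $\hat U-f^*\ge(1-1/P)G(\hat x)-\nu/P$. Since $P\ge5$, both claims follow. Taking $\nu=\epsilon+P\xi$ gives \eqref{eq:expected}.
\end{proof}

\begin{lemma}
\label{lem:epochs}
If rounds $n'+1,\dots,n$ consist of at most $S$ epochs, then $\sum_{t\le n}\Delta_t\le\Reg_S(n)+n'$. Moreover, the average loss in an epoch $I$ with model $\theta$ differs from $\SRdm(\theta)$ by at most $\omega(\bar\Delta_I)$, where $\bar\Delta_I=\frac1{|I|}\sum_{t\in I}\Delta_t$.
\end{lemma}

\begin{proof}
Let $\mu'_t=\mubr(\theta_t)$ for $t>n'$ and $\mu'_t=\mu'_{n'+1}$ for $t\le n'$. This sequence changes at most $S-1$ times. Hence $\sum_{t\le n}\Delta_t\le\Reg_S(n)+\sum_{t\le n}\Delta(\mu'_t,\theta_t)$, and the last sum is at most $n'$. The second claim follows from \eqref{eq:modulus} and the concavity of $\omega$.
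\end{proof}

\subsection{Proof of Theorem \ref{thm:convergence}}

The strategy proceeds in phases $j=1,2,\dots$, starting from any $x_1\in\Theta$. Phase $j$ runs the method of Lemma~\ref{lem:opt} on the body
\[
\Theta_j=(1-1/j)\,x_j+\Theta/j\subseteq\Theta
\]
with accuracy $\epsilon_j=(j+1)^{-3}$ and corresponding parameters $Q_j,P_j$. Its output is $x_{j+1}$. An epoch of phase $j$ that starts after round $n$ is given a deterministic length $\tau$ with
\[
\omega\Big(\frac{\rho(n+\tau)+n}\tau\Big)\le\frac{\epsilon_j}{P_jQ_j}.
\]
Such a length exists because $\rho(n)=o(n)$. By Lemma~\ref{lem:epochs} with $S=1$ and Jensen's inequality, each answer has expected error at most $\epsilon_j/(P_jQ_j)$. Let $Z_j=G(x_{j+1})-\min_{\Theta_j}G$. Applying \eqref{eq:expected} conditionally on the earlier phases and taking expectations gives $\E Z_j\le5\epsilon_j$. So $W=\sum_j jZ_j$ has finite mean and is finite almost surely.

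The body $\Theta_j$ contains $(1-1/j)x_j+\thetaSE/j$. By convexity, $\min_{\Theta_j}G\le(1-1/j)G(x_j)$. Thus $jG(x_{j+1})\le(j-1)G(x_j)+jZ_j$, and so $jG(x_{j+1})\le W$ for all $j$. Every model deployed in phase $j$ lies in $\Theta_j$, where
\[
G\le(1-1/j)G(x_j)+1/j\le(W+1)/j .
\]
Hence $G(\theta_t)\to0$ almost surely. Continuity, compactness and uniqueness give $\theta_t\to\thetaSE$.

Let $\mu^*=\mubr(\thetaSE)$. Comparing with this fixed action, $\sum_{t\le N}\Delta_t\le\Reg_1(N)+\sum_{t\le N}\Delta(\mu^*,\theta_t)$. Since $\Delta(\mu^*,\theta_t)\to0$, bounded convergence gives $\frac1N\sum_{t\le N}\E[\Delta_t+G(\theta_t)]\to0$. The continuous function $\Delta(\mu,\theta)+G(\theta)$ vanishes only at $(\mu^*,\thetaSE)$. So for each $\eta>0$ there is $C_\eta$ with $\|\mu-\mu^*\|\le\eta+C_\eta(\Delta(\mu,\theta)+G(\theta))$ on $\cM\times\Theta$. The second claim follows. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

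Run the method of Lemma~\ref{lem:opt} once. Divide its queries, in order, into $J=\lceil Q/S\rceil$ stages of at most $S$ queries. Let $n_j$ be the last round of stage $j$, with $n_0=0$. Give each epoch of stage $j$ the length $K(\lceil\rho\rceil+n_{j-1})$. After round $n_J$, deploy $\hat x$. The schedule is deterministic, and $\lceil\rho\rceil+n_j\le(1+QK)(\lceil\rho\rceil+n_{j-1})$. Hence $n_J\le2\rho(1+QK)^J$. If $n_J>N$, then \eqref{eq:general} is trivial, so assume $n_J\le N$.

By Lemma~\ref{lem:epochs} and \eqref{eq:rational}, the sum of $\E\bar\Delta_I$ over the epochs $I$ of one stage is at most $1/K$. Thus $\E\max_I\bar\Delta_I\le J/K\le Q/K$, and the largest error satisfies $\E\xi\le\omega(Q/K)\le\epsilon/P$. Now \eqref{eq:expected} gives $\E G(\hat x)\le5\epsilon$. The first $n_J$ rounds cost at most $n_J$, which proves \eqref{eq:general}.

In a regular game take $K=\lceil QP^2/\epsilon^2\rceil$. Then $\log(1+QK)\le C\ell$. So, for a universal $C_1\ge1$, the last term of \eqref{eq:general} is at most
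\[
2\exp\big(-\Lambda+C_1\ell+C_1d^2\ell^2/S\big).
\]
Let $H=\min\{\Lambda,\sqrt{S\Lambda}/d\}$ and $c=1/(4C_1)$. If $e^{cH}<25d$, then \eqref{eq:upper} is trivial. Otherwise take $\epsilon=12d/(e^{cH}-1)$. Then $\ell=cH$ and $\epsilon\le\min\{1/2,\,13de^{-cH}\}$. The last display is at most $2e^{-\Lambda/2}\le2e^{-cH}$, and \eqref{eq:upper} follows. \qed

\subsection{Proof of Theorem \ref{thm:sqrt}}

Take $\epsilon=1/N$ in Lemma~\ref{lem:opt}. Let $J=\lceil\log_2N\rceil$, $B=\sqrt{N\rho}$, $W=16PB$ and $U_0=0$. Run the method on $\Theta$ once in each of the phases $j=0,\dots,J-1$, and let $U_{j+1}\in[0,1]$ be the smallest answer in phase $j$. In phase $j$, an epoch ends at the first length $n$ for which its average loss $\hat f$ satisfies
\begin{equation}
\label{eq:stop}
n\max\{2^{-j},\ \hat f-U_j\}\ge W .
\end{equation}
After the last phase, deploy its output. Play stops at round $N$ in any case.

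There are at most $JQ+1\le S$ epochs. By Lemma~\ref{lem:epochs} with $n'=0$, the sum $\Gamma=\sum_{t\le N}\Delta_t$ has $\E\Gamma\le\rho$. The conclusion of Lemma~\ref{lem:opt} fails in some completed phase with probability at most $J/N$, which adds at most $J$ to the regret. We work on the complementary event.

Write $f^*=\SRdm(\thetaSE)$, $u_j=|U_j-f^*|$ and $\zeta=8P\Gamma/B+4\epsilon$. We claim that $u_j\le2^{-j}+\zeta$ whenever $U_j$ is defined. This holds for $j=0$. Suppose that it holds for $j$ and that phase $j$ is completed. Consider a query $x$ of this phase, with epoch length $n$ and error $\xi$. By Lemma~\ref{lem:epochs} and \eqref{eq:stop},
\[
\xi\le\sqrt{\frac\Gamma n}\le\frac Bn+\frac\Gamma B\le\frac{2^{-j}+G(x)+\xi+u_j}{16P}+\frac\Gamma B .
\]
Solving for $\xi$ shows that \eqref{eq:noise} holds with $\nu=(2^{-j}+u_j)/8+\zeta/4\ge\epsilon$. Since $2\nu\le2^{-j-1}+\zeta$, Lemma~\ref{lem:opt} proves the claim for $j+1$. It also shows that the output of the last phase has $G\le1/N+\zeta$.

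Now consider any epoch $I$ of phase $j$, possibly cut short by the horizon. Condition \eqref{eq:stop} did not hold one round before its end. Hence $\sum_{t\in I}(L(\mu_t,\theta_t)-U_j)\le W+1$ and $|I|2^{-j}\le W+1$. By the claim,
\[
\sum_{t\in I}(L(\mu_t,\theta_t)-f^*)\le2(W+1)+|I|\zeta .
\]
Regularity gives $G(\theta_t)\le L(\mu_t,\theta_t)-f^*+\sqrt{\Delta_t}$. Summing over all rounds,
\[
\sum_{t=1}^NG(\theta_t)\le2JQ(W+1)+N\zeta+\sqrt{N\Gamma}+1 .
\]
Finally, $\E[N\zeta]\le8P\sqrt{N\rho}+4$ and $\E\sqrt{N\Gamma}\le\sqrt{N\rho}$. The regret is thus at most $CJQP\sqrt{N\rho}$, and \eqref{eq:QP} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:game}

For $F\in\cF$ and $\eta\in(0,1]$, let $b(\theta)=\eta(1+F(\theta))/2$. Consider the game with $\Theta=\cB$, actions $\mu=(u,s)\in\cB\times[0,1]$, and
\begin{equation}
\label{eq:game}
R(\mu,\theta)=\frac{\|u-\theta\|^2+(s-b(\theta))^2}9,\qquad L(\mu,\theta)=\frac s3 .
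\end{equation}
Here $\mubr(\theta)=(\theta,b(\theta))$, $\Delta=R$ and $\SRdm=b/3$. The game is regular, and $G=\frac\eta6(F-\min F)$. To make the decision-maker's best responses and both equilibria unique, add $\beta\|\theta\|^2$ to $L$. This term is known and changes the average regret by at most $\beta$. Since $\beta>0$ can be arbitrarily small, we omit it.

For the first bound, take $\eta=\sqrt{\rho/N}$ and let the agents play $\mu_t=(\theta_t,0)$. Their total loss is at most $N\eta^2=\rho$ and $R\ge0$, so they are $(S,\rho)$-rational. Their play does not depend on $F$. For the two choices $F(\theta)=\pm\langle e_1,\theta\rangle$, the two values of $G(\theta)$ add up to $\eta/3$. One of these choices therefore gives average regret at least $\eta/6$.

For the second bound, let $X=\log(2d)\sqrt{S\Lambda}/d$. If $X\ge\Lambda$, it follows from the first. Otherwise $0<X<\Lambda$, and we apply Proposition~\ref{prop:reduction} with $k=e^{1+X}$. Then
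\[
q\le7S\Big(2+\frac\Lambda X\Big)\le\frac{21S\Lambda}X=\frac{21Xd^2}{\log^2(2d)} .
\]
So $\log(30qk^2)\le C(X+\log(2d))$, while Proposition~\ref{prop:evaluations} gives $\err_d(q)\ge(2d)^{-C}e^{-CX}$. The bound follows. \qed

\subsection{Proof of Proposition \ref{prop:reduction}}

The agents will evaluate $F$ only at a few points, which we call anchors. The following lemma chooses them. For $\theta_1,\dots,\theta_N\in\cB$, let
\[
V_n=\min_{\cC\subset\cB,\ |\cC|\le S}\ \sum_{t\le n}\dist(\theta_t,\cC)^2,\qquad\lambda_n=\rho+V_n .
\]
The sequence $\lambda_n$ is nondecreasing, with $\lambda_1=\rho$ and $\lambda_N\le2N$.

\begin{lemma}
\label{lem:anchors}
Let $k$ and $q$ be as in Proposition~\ref{prop:reduction}. There are nonempty sets $\cA_1\subseteq\dots\subseteq\cA_N\subset\cB$, with $\cA_n$ determined by $\theta_1,\dots,\theta_n$, such that $|\cA_N|\le q$ and
\[
\sum_{t\le n}\dist(\theta_t,\cA_t)^2\le(5qk^2)^2\lambda_n\quad\text{for all }n\le N .
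\]
\end{lemma}

\begin{proof}
In round $n$, take a set $\cC_n$ attaining $V_n$, and assign each $t\le n$ to a center nearest to $\theta_t$. Go through the centers $z\in\cC_n$ whose clusters have size $w\ge1$. Make $z$ an anchor if its distance to every existing anchor exceeds $8k^2\sqrt{\lambda_n/w}$. Let $\cA_n$ be the resulting set of anchors.

\emph{Levels.} Let $\bar v=\lceil\log(2N/\rho)/(2\log k)\rceil\ge1$, so that $q=7S\bar v$, and let $\sigma_v=k^v\sqrt\rho$. The \emph{level} of round $n$ is the least integer $v\ge0$ with $\lambda_n\le\sigma_v^2$. It satisfies $v\le\bar v$ and $\sigma_v\le k\sqrt{\lambda_n}$. Round $1$ has level $0$. Let $\cC^v$ be the set $\cC_n$ of the last round whose level is at most $v$.

List the anchors as $a_1,a_2,\dots$ in order of creation. Let $I_i$, $w_i=|I_i|$ and $v_i$ be the cluster, its size and the level when $a_i$ was created. Put $r_i=4\sigma_{v_i}/\sqrt{w_i}$. The rule for creating anchors gives
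\begin{equation}
\label{eq:separation}
\|a_i-a_j\|>2kr_j\quad\text{for }i<j .
\end{equation}
For $v\ge v_i$, the triangle inequality gives
\[
\sqrt{w_i}\,\dist(a_i,\cC^v)\le\Big(\sum_{t\in I_i}\|a_i-\theta_t\|^2\Big)^{1/2}+\Big(\sum_{t\in I_i}\dist(\theta_t,\cC^v)^2\Big)^{1/2}\le2\sigma_v .
\]
Define
\[
\phi_v(x)=\min_{i:\,v_i\le v}\Big(\|x-a_i\|+\frac{2\sigma_v}{\sqrt{w_i}}\Big).
\]
Then $\phi_v$ is $1$-Lipschitz, $\dist(x,\cC^v)\le\phi_v(x)$, $\phi_{v+1}\le k\phi_v$, and $\phi_{v_i}(a_i)\le r_i/2$.

Call $a_i$ \emph{active} at a level $v\ge v_i$ if $\phi_v(a_i)<r_i$. In that case attach it to a nearest center $z\in\cC^v$, so that $\|a_i-z\|\le\phi_v(a_i)<r_i$. If $i<j$ are attached to the same center, then \eqref{eq:separation} gives $2kr_j<r_i+r_j$. As $k\ge2$,
\begin{equation}
\label{eq:chain}
r_i>(k+1)r_j .
\end{equation}

\emph{Anchors active at level $\bar v$.} For $i\ge2$ we have $4\sqrt{\rho/N}\le r_i<1$, where the upper bound comes from \eqref{eq:separation}. The ratio of any two such radii is less than $k^{\bar v}$. By \eqref{eq:chain}, at most $\bar v$ of these anchors are attached to one center. Including $a_1$, at most $S\bar v+1$ anchors are active at level $\bar v$.

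\emph{The other anchors.} For $v\ge v_i$ let $p_i(v)=\min\{1,\phi_v(a_i)/r_i\}$. If $a_i$ is not active at level $\bar v$, then $p_i$ rises from at most $1/2$ to $1$. We bound the total rise between levels $v$ and $v+1$. Only anchors active at level $v$ contribute to it.

Fix $z\in\cC^v$, and let $a_j$ be the last anchor attached to it. Then $\phi_{v+1}(z)\le\|z-a_j\|+k\phi_v(a_j)\le(k+1)r_j$. For every $a_i$ attached to $z$,
\[
\phi_{v+1}(a_i)\le\|a_i-z\|+\phi_{v+1}(z)\le\phi_v(a_i)+(k+1)r_j .
\]
So $p_i(v+1)-p_i(v)\le\min\{1,(k+1)r_j/r_i\}$. By \eqref{eq:chain}, these bounds sum to at most $1+1+\frac13+\frac19+\dots=\frac52$. Over all centers and levels, the positive increments sum to at most $\frac52S\bar v$. Hence at most $5S\bar v$ anchors are not active at level $\bar v$. In total, $|\cA_N|\le6S\bar v+1\le q$.

\emph{Cost.} After round $n$, a center of $\cC_n$ with cluster size $w$ is within $8k^2\sqrt{\lambda_n/w}$ of $\cA_n$. Therefore
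\[
\sum_{t\le n}\dist(\theta_t,\cA_n)^2\le2V_n+128Sk^4\lambda_n\le130Sk^4\lambda_n .
\]
The first $n$ rounds split into at most $q$ intervals on which $\cA_t$ is constant. Applying the last display at the end of each interval gives $\sum_{t\le n}\dist(\theta_t,\cA_t)^2\le130qSk^4\lambda_n$. Since $S\le q/7$, the lemma follows.
\end{proof}

Consider the game \eqref{eq:game} with $\eta=1/(5qk^2)$. In round $t$, let the agents play $\mu_t=(\theta_t,b(a))$, where $a\in\cA_t$ is an anchor nearest to $\theta_t$. Since $b$ is $\eta$-Lipschitz, Lemma~\ref{lem:anchors} gives
\[
\sum_{t\le n}R(\mu_t,\theta_t)\le\frac{\eta^2}9\sum_{t\le n}\dist(\theta_t,\cA_t)^2\le\frac{\rho+V_n}9 .
\]
Any sequence of actions with at most $S$ distinct values loses at least $V_n/9$ through its first component alone. Hence $\Reg_S(n)\le\rho$ for every $n\le N$ and every sequence of models.

Any strategy of the decision-maker can be simulated against these agents by evaluating $F$ only at the anchors, that is, at most $q$ times. This remains true if the strategy observes $\mu_t$. Let the simulation output $\bar\theta=\frac1N\sum_t\theta_t$. By convexity,
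\[
\frac1N\sum_{t=1}^N\E G(\theta_t)\ge\frac\eta6\big(\E F(\bar\theta)-\min F\big).
\]
The supremum of the right side over $F\in\cF$ is at least $\frac\eta6\err_d(q)$. \qed

\subsection{Proof of Proposition \ref{prop:evaluations}}

Call $F(x)-\min F$ the \emph{gap} of $x$ for $F$. The main theorem of \cite{zhang} provides universal constants $c,\bar\epsilon,d_0,L_0$ with the following property. Let $d\ge d_0$ and $0<\epsilon\le\bar\epsilon$. Suppose that a randomized algorithm returns a point with gap at most $\epsilon$, with probability at least $1/2$, for every convex $L_0$-Lipschitz function on $\cB$. Then it needs at least $cd\min\{d,\epsilon^{-2}\}/\log\min\{d,\epsilon^{-2}\}$ exact evaluations.

It follows that for every $d$ there are an integer $q_0\ge\max\{1,cd^2/\log(2d)\}$ and a number $\epsilon_0\in[c/\sqrt d,1/2]$ such that:
\begin{quote}
$(*)$ For every randomized algorithm there is $F\in\cF$ with $F(0)=0$ for which, with probability at least $1/2$, each of the first $q_0$ queries has gap greater than $\epsilon_0$.
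\end{quote}
Indeed, take an algorithm violating $(*)$ and a convex $L_0$-Lipschitz function $f$. Run the algorithm on $(f-f(0))/L_0$ and return its best query. This uses $q_0+1$ evaluations and achieves gap $L_0\epsilon_0$ with probability at least $1/2$. For large $d$ and suitable $q_0,\epsilon_0$, this contradicts the cited theorem. For bounded $d$, take $q_0=1$, $\epsilon_0=1/2$ and $F=\pm\langle e_1,\cdot\rangle$. The latter choice is valid in every dimension, which is why the results for fixed $d$ do not depend on \cite{zhang}.

\emph{Extension.} For $u\in\R^d$ let $s(u)=\max\{1,\|u\|\}$ and $\pi(u)=u/s(u)$. Extend $H\in\cF$ to $\R^d$ by
\[
\tilde H(u)=s(u)\big(H(\pi(u))+2\big)-2 .
\]
On the set $\{s\ge\max(1,\|u\|)\}$, the function $s(H(u/s)+2)$ is jointly convex and $1$-Lipschitz in $u$. Its derivative in $s$ lies in $[0,4]$ almost everywhere. Hence $\tilde H$ is convex and $5$-Lipschitz. Also $\tilde H\ge H\circ\pi$ and $|\tilde H(u)|\le3s(u)$.

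\emph{Nesting.} Let $r=\epsilon_0/8$ and $\kappa=r\epsilon_0/24$. Let $F\in\cF$ have $F(0)=0$ and minimum $F^*=F(x^*)\le0$, and put $z=(1-r)x^*$. For $H\in\cF$ and $x\in\cB$, define
\[
(F\star H)(x)=\max\Big\{F(x),\ F^*+\frac{\epsilon_0}2+\kappa\tilde H\Big(\frac{x-z}r\Big)\Big\}.
\]
The second term is $1$-Lipschitz and lies between $F^*+\epsilon_0/4$ and $F^*+3\epsilon_0/4$. So $F\star H\in\cF$. The ball of radius $r$ around $z$ lies in $\cB$, and $F\le F^*+\epsilon_0/4$ on it. Hence $\min(F\star H)=F^*+\epsilon_0/2+\kappa\min H$. Writing $x'=\pi((x-z)/r)$, we obtain two properties.
\begin{enumerate}
\item[(i)] If $x$ has gap greater than $\epsilon_0$ for $F$, then $(F\star H)(x)=F(x)$, and $x$ has gap at least $\epsilon_0/4$ for $F\star H$.
\item[(ii)] The value $(F\star H)(x)$ is determined by $x$, $F$ and $H(x')$. The gap of $x$ for $F\star H$ is at least $\kappa$ times the gap of $x'$ for $H$.
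\end{enumerate}

\emph{The hard function.} Fix an algorithm with queries $x_1,\dots,x_q$, and write its output as $x_{q+1}=x_{q+2}=\cdots$. Let $J=4\lceil(q+1)/q_0\rceil$. We run it on $F_1\star(F_2\star(\cdots\star F_J))$, for functions $F_j$ chosen below. Put $x^{[1]}=x$ and $x^{[j+1]}=\pi((x^{[j]}-z_j)/r)$, where $z_j$ is the point $z$ associated with $F_j$. Let $T_0=1$. Let $T_j$ be the first $t\ge T_{j-1}$ at which $x_t^{[j]}$ has gap at most $\epsilon_0$ for $F_j$, with $T_j=\infty$ if there is none.

By (i) and (ii), for $T_{j-1}\le t<T_j$ the answer to $x_t$ is determined by $F_1,\dots,F_{j-1}$ and the single value $F_j(x_t^{[j]})$. So $T_j$ and the points queried up to that time do not depend on $F_{j+1},\dots,F_J$. Moreover, once $F_1,\dots,F_{j-1}$ are fixed, the points $x_t^{[j]}$ for $T_{j-1}\le t\le T_j$ are the initial queries of a randomized algorithm for $F_j$. That algorithm simulates the run up to time $T_{j-1}$ without evaluating $F_j$, and then uses one evaluation per answer. It acts arbitrarily if $T_{j-1}=\infty$. By $(*)$ we can therefore choose $F_1,\dots,F_J$ in turn so that
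\[
\P(T_j\ge T_{j-1}+q_0)\ge1/2\quad\text{for each }j,
\]
where the event is understood to hold if $T_{j-1}=\infty$.

The number of these events that occur is at most $J$ and has mean at least $J/2$. So it is at least $J/4$ with probability at least $1/3$. In that case $T_J>q+1$, and $T_{j-1}\le q+1<T_j$ for some $j$. By (i) and (ii), the output then has gap at least $\kappa^{j-1}\epsilon_0/4\ge\kappa^J$. Thus $\err_d(q)\ge\kappa^J/3$. Since $\log(1/\kappa)\le C\log(2d)$ and $J\le C(1+q\log(2d)/d^2)$, the proposition follows. \qed

\end{document}
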